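# Exact storage capacity of spherical associative memories from polynomial to exponential load

Claude

*Autonomous unpublished manuscript*

## Abstract

The capacity of a Hebbian memory that tolerates retrieval errors is usually computed as a replica-symmetric spinodal, without a proof that the network's dynamics reaches it. We determine this threshold rigorously, up to a factor $1+o(1)$, for Krotov–Hopfield networks with $N$ spherical visible neurons, independent uniform patterns, and noiseless adiabatic dynamics. One formula covers power-law hidden Lagrangians of any even degree $k\ge4$, which may grow with $N$, and softmax hidden layers of sharpness at least $100\log N$. Below the threshold, the flow from any sufficiently close cue, independent of the other patterns, converges to a fixed point with an explicit overlap. At any constant factor above it, the flow started at the pattern leaves that neighborhood. The energy barrier then disappears, at every positive overlap for fixed $k$ and on the scale of the retrieval error otherwise. For fixed $k$ this proves that the zero-temperature replica-symmetric capacity of Ota and Taki is exact. For softmax it gives the capacity with its prefactor, and the exponent exceeds the random-energy threshold. Crosstalk at capacity obeys central-limit statistics even at exponential load.

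## I. Introduction

A Hopfield network that stores too many patterns loses them abruptly [1]. The replica method locates the transition at a spinodal, where a retrieval state with a nonzero error ceases to exist [2]. Rigorous work has given bounds on this threshold [3–5] and has recently addressed the equilibrium free energy [6]. Whether the dynamics retrieves a pattern all the way up to the spinodal is a separate question, because it concerns arbitrarily long times in a disordered landscape.

The same question arises for dense memories, whose capacity is polynomial [7, 8] or exponential [9, 10] in the number of neurons. At exponential load, a random-energy analysis gives a threshold for the exponent [11, 12]. At polynomial load, dynamical mean-field equations have been derived for Ising neurons and solved under assumptions of stationarity and weak long-term memory [13].

Ota and Taki [15] compared the two regimes within the two-layer architecture of Krotov and Hopfield [14], which they call the class $\mathcal H$, and asked what sets the storage scale. For Model C, which has a spherical visible layer and a power-law hidden layer, they found a closed-form replica-symmetric (RS) capacity. They left its fate under replica symmetry breaking (RSB) open. They also associated power-law hidden layers with central-limit crosstalk, and softmax with large-deviation crosstalk.

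We keep the spherical visible layer and solve the capacity problem for both hidden layers at once. Section III states the theorem. Section IV analyzes the mean-field dynamics at long times, with no stationarity assumption. Section V studies the energy at fixed overlap, with RSB fully included. There we show that a barrier traps the flow forever below the threshold, and that RSB cannot sustain a barrier above it. The probabilistic estimates are in the appendices. To our knowledge, no sharp threshold of this kind has been proved before for the dynamics of these networks.

The closest methods come from spherical spin glasses. Our limiting equations are of the Crisanti–Horner–Sommers–Cugliandolo–Kurchan type [16], established for Gaussian disorder and analyzed at high temperature in [17]. Landscapes and gradient flows with a planted signal were studied in [18]. We also use the zero-temperature Parisi formula [19, 20] and Lindeberg's method for smoothed maxima [21]. The new ingredients are a reduction of Hebbian disorder that is uniform in the storage scale, and inequalities that identify the dynamical and static thresholds with the same number.

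## II. Preliminaries

### A. Spherical members of the class $\mathcal H$

Let $\xi_0,\dots,\xi_P$, with $P\geq1$, be independent and uniform on the unit sphere of $\mathbb R^N$. The pattern to be retrieved is $\xi_0$. The visible Lagrangian is $|v|$, so the visible activation is $s=v/|v|$. In the adiabatic limit $h_\mu=\xi_\mu\cdot s$, and

$$\dot v=\sum_\mu \partial_\mu L_h(h)\,\xi_\mu-v .$$

We consider two hidden Lagrangians, with a parameter $d=d_N$.

| | $L_h(h)$ | $F(x)$ | $\varphi=F'$ | range of $d$ |
|---|---|---|---|---|
| power | $\sum_\mu h_\mu^{d+1}/(d+1)$ | $x^{d+1}/(d+1)$ | $x^d$ | odd, $d\ge3$ |
| softmax | $d^{-1}\log\sum_\mu e^{dh_\mu}$ | $e^{d(x-1)}/d$ | $e^{d(x-1)}$ | $d\ge100\log N$ |

We assume that $d$ is constant or tends to infinity. Its growth is not restricted from above. Model C is the power case with fixed $k=d+1$.

After a change of time,

$$\dot s=\sum_{\mu=0}^P\varphi(\xi_\mu\cdot s)\,[\xi_\mu-(\xi_\mu\cdot s)s].\tag{1}$$

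The new time covers $[0,\infty)$: since $|v|$ is bounded and Lipschitz, $\int dt/|v|$ diverges over the lifetime of the solution. Put $G_\mu(s)=dF(\xi_\mu\cdot s)$ and

$$H=G_0+X,\qquad X(s)=\sum_{\mu\ge1}[G_\mu(s)-G_\mu(\xi_0)].$$

The network's energy is a decreasing function of $H$. Equation (1) is a gradient ascent of $H$, with $\dot H=d|\dot s|^2$. Because $H$ is analytic, every orbit converges to a fixed point, by Łojasiewicz's theorem.

**Rescaled error.** Let $m=\max(\xi_0\cdot s,0)$ and define

$$z(s)=d(1-m^2).$$

On the upper hemisphere we write $s=m\xi_0+y/\sqrt d$ with $y\perp\xi_0$, so that $z=|y|^2$. As functions of $z$, the overlap $m$, the signal $w=\varphi(m)$ and its potential $U=G_0$ have the limits

$$\begin{aligned}
&m=\sqrt{1-z/d},\quad w=m^d,\quad U=\tfrac{d}{d+1}m^{d+1}&&(d\text{ fixed}),\\
&m=1,\quad w=U=e^{-z/2}&&(d\to\infty).
\end{aligned}$$

In limiting formulas the second case is written $d=\infty$, with $1/d=0$. In both cases $U'=-w/(2m)$. The function

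$$\Gamma(z)=\frac{z\,w(z)^2}{m(z)^2}=\begin{cases}z(1-z/d)^{d-1},&d<\infty,\\ ze^{-z},&d=\infty,\end{cases}$$

increases on $[0,1]$ and decreases on $[1,d)$.

**The critical load.** Let $x$ be one coordinate of a uniform unit vector, and define

$$\boxed{\;P_c=\frac{\displaystyle\max_{1/2\le m\le1}\ (1-m^2)\,\varphi(m)^2/m^2}{\mathbb E[(1-x^2)\varphi(x)^2]}\;}\tag{2}$$

Throughout, $P/P_c\to\rho\in[0,\infty)$. Then

$$\sigma^2:=\lim dP\,\mathbb E[(1-x^2)\varphi(x)^2]=\rho\,\Gamma(1).$$

### B. Crosstalk kernel

For two states put $D=d(1-s\cdot s')$, and define

$$\Psi_N(D)=\tfrac N2\,\mathbb E[X(s)-X(s')]^2,\qquad K_N=\Psi_N'.$$

**Lemma 1.** The function $K_N$ and each of its derivatives are bounded uniformly in $N$. Every subsequential limit $K=\Psi'$ satisfies

$$K(0)=\sigma^2,\qquad |K|\le\sigma^2,\qquad 0\le-K'\le\kappa:=\tfrac35\sigma^2,\tag{3}$$

$$K(D)\ge\sigma^2w(D)^2\qquad(0\le D<d).\tag{4}$$

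For finite $z\le d$, the function $\Theta_z(q)=\Psi(z)-\Psi(z(1-q))$ is a power series with nonnegative coefficients.

*Proof.* Write $\mathbb E_n$ for the uniform average on $S^{n-1}$. Two coordinates have joint density $p_n(x)=\frac{n-2}{2\pi}(1-|x|^2)^{(n-4)/2}$, and $\nabla p_{n+2}=-nx\,p_n$. Hence

$$\mathbb E_n[x_ig]=n^{-1}\mathbb E_{n+2}[\partial_ig].\tag{5}$$

Let $A_n[f](s\cdot s')=\mathbb E_nf(\xi\cdot s)f(\xi\cdot s')$. Differentiating in the angle between $s$ and $s'$ and applying (5) gives $A_n[f]'=A_{n+2}[f']/n$. Therefore

$$K_N(D)=dP\,A_{N+2}[\varphi](1-D/d),\qquad -K_N'(D)=\frac{P}{N+2}A_{N+4}[\varphi'](1-D/d).$$

The last expression is nonnegative because $\varphi'\ge0$. Also $K_N(0)\to\sigma^2$.

By Cauchy–Schwarz, $|K_N^{(j)}|$ is largest at $0$. The ratio $|K_N^{(j+1)}(0)/K_N^{(j)}(0)|$ equals $\mathbb E_{n+2}f'^2/(dn\,\mathbb E_nf^2)$, with $f=\varphi^{(j)}$ and $n=N+2+2j$. For $f\propto x^l$ with $1\le l\le d$, this is $l^2/[d(2l-1)]\le3/5$. For softmax, (5) shows that it is $\mathbb E_n[xf^2]/(2\mathbb E_nf^2)\le1/2$. This proves the derivative bounds and (3).

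On the latitude $z(s)=z$, the covariance of $\sqrt N X$ is a bounded constant minus $\Psi_N(z(1-q))$, where $q=y\cdot y'/z$. Its limit is continuous and positive definite on spheres of every dimension. By Schoenberg's theorem [22], such a function is a power series with nonnegative coefficients.

If $\sigma>0$, it follows that $K(z(1-q))/\sigma^2$ is a probability generating function in $q$. Its mean is at most $z$, by (3). Jensen's inequality gives $K(D)\ge\sigma^2(1-D/z)^z$ for $D<z$. Taking $z=d$, or $z\to\infty$, yields (4). ∎

## III. Storage capacity

The landscape around the target is described by the profile

$$\Phi_N(z)=\max\{H(s):z(s)=z\}.$$

A strict local maximum of this profile is a retrieval well enclosed by an energy barrier. We write "w.h.p." for "with probability tending to one".

**Theorem.** Consider either hidden Lagrangian of Sec. II A, and let $P/P_c\to\rho<\infty$.

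**(i) Below capacity.** Suppose $\rho<1$, and let $z_*\in[0,1)$ solve $\Gamma(z_*)=\rho\Gamma(1)$. Let $(\xi_0,s(0))$ be independent of the other patterns, with $z(s(0))\le1$. Then for every $\eta>0$,

$$\lim_{T\to\infty}\limsup_{N\to\infty}\ \mathbb P\Big(\sup_{t\ge T}|z(s(t))-z_*|>\eta\Big)=0.\tag{6}$$

In particular, the fixed point reached by the flow satisfies $z(s(\infty))\to z_*$ in probability. If $\rho>0$, then for every small $\eta>0$ there is $c>0$ such that $\Phi_N(z_*)>\Phi_N(z_*\pm\eta)+c$ w.h.p.

**(ii) Above capacity.** Suppose $\rho>1$. Then w.h.p. the flow started at $\xi_0$ reaches $z>21/20$. Moreover, for all fixed $0\le z_1<z_2<d$, w.h.p.

$$\Phi_N(z_2)-\Phi_N(z_1)\ge(\sqrt\rho-1)\,[U(z_1)-U(z_2)]-o(1).\tag{7}$$

The bracket in (7) is positive, so above capacity the best attainable energy improves strictly with distance from the pattern. Below capacity, the supremum in (6) includes times that grow arbitrarily fast with $N$.

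**Power-law hidden layer.** Equation (2) evaluates to

$$P_c=\frac{(d-1)^{d-1}}{d^{\,d}}\ \frac{N(N+2)\cdots(N+2d)}{(N-1)\,(2d-1)!!}.$$

For fixed $k=d+1$,

$$\frac{P_c}{N^{k-1}}\longrightarrow\frac{(k-2)^{k-2}}{(k-1)^{k-1}(2k-3)!!},$$

which is $4/405$ at $k=4$. This is the RS value of [15]. The theorem shows that the dynamics attains it and that RSB does not shift it. The condition on the cue is $m^2\ge(k-2)/(k-1)$.

**Softmax hidden layer.** For $d=\lambda N$ with fixed $\lambda>0$, Laplace's method gives

$$P_c\sim\frac{(1+16\lambda^2)^{1/4}}{e\lambda N}\,e^{N\alpha_1(2\lambda)},\qquad \alpha_1(\lambda)=\min_{|x|<1}\Big[\lambda(1-x)-\tfrac12\log(1-x^2)\Big].\tag{8}$$

The function $\alpha_1(\lambda)$ is the random-energy threshold for spherical patterns and an unnormalized visible state [11]. It is also the zero-temperature end of the thermal retrieval boundary obtained on the sphere in [12]. The noiseless flow on the sphere reaches the strictly larger exponent $\alpha_1(2\lambda)$. At $\lambda=1$ the exponents are approximately $0.623$ and $0.909$, and their ratio tends to $2$ as $\lambda\to0$.

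The two thresholds measure different things. At $\alpha_1(\lambda)$, the total attention paid to the other patterns overtakes that paid to the target. Their mean force is radial, however, and normalization removes it. Only its fluctuation matters in (1), which is why (2) contains the second moment of the hidden activation.

**Convention for the proof.** We condition on $(\xi_0,s(0))$. It suffices to prove the assertions along a further subsequence of any subsequence. We may thus assume that $z(s(0))\to z_0$ and that $K_N\to K$ locally uniformly, with derivatives. For (6), it is enough to find one $T$, possibly depending on the subsequence, for which the probability tends to zero. Indeed, a failure of (6) would give $N_j,T_j\to\infty$ along which the probability stays bounded below.

## IV. Retrieval dynamics

### A. Mean-field equations

The following result is proved in Appendix B.

**Proposition 2.** Let $z_0\le1$. Along a subsequence there is $T_*\in(0,\infty]$ with the following properties.

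For $t,t'<T_*$, the quantities $y(t)\cdot y(t')$, $d(1-s(t)\cdot s(t'))$ and $H(s(t))$ converge in probability to continuous deterministic limits $c(t,t')$, $D(t,t')$ and $\mathcal E(t)$. The function $z(t)=c(t,t)$ is less than $5/4$, and it tends to $5/4$ at $T_*$ if $T_*<\infty$.

There are continuous functions $\nu(t)$ and $R(t,u)$ such that $R$ is the Green function of

$$\dot r(t)=-\nu(t)r(t)+\int_0^t\Sigma(t,u)r(u)\,du+g(t),\qquad \Sigma(t,u)=-K'(D(t,u))R(t,u).\tag{9}$$

That is, $r(t)=R(t,0)r(0)+\int_0^tR(t,u)g(u)\,du$. Furthermore,

$$m(z(t))=R(t,0)\,m(z_0)+\int_0^tR(t,u)\,w(z(u))\,du,\tag{10}$$

$$c(t,t')=R(t,0)R(t',0)z_0+\int_0^t\!\!\int_0^{t'}R(t,u)R(t',u')K(D(u,u'))\,du'\,du,\tag{11}$$

$$\mathcal E(t)=U(z(t))+\int_0^tR(t,u)K(D(t,u))\,du.\tag{12}$$

**Positivity of the response.** We have $R(u,u)=1$ and

$$\partial_tR(t,u)=-\nu(t) R(t,u)+\int_u^t\Sigma(t,u')R(u',u)\,du'.$$

Up to the first time at which $R$ has a zero, (3) gives $\Sigma\ge0$, and so $R(t,u)\ge\exp(-\int_u^t\nu)$. There is therefore no such time. Thus $R>0$ and $0\le\Sigma\le\kappa R$. We write

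$$\chi(t)=\int_0^tR(t,u)\,du,\qquad\bar\chi=\sup_t\chi(t).$$

### B. Long-time limit

A bound on the susceptibility $\chi$ is enough to force the RS equation of state.

**Lemma 3.** If $T_*=\infty$ and $\kappa\bar\chi^2<1$, then as $t\to\infty$,

$$\Gamma(z(t))\to\sigma^2,\qquad \mathcal E(t)-U(z(t))-\sigma\sqrt{z(t)}\to0.$$

*Proof.* The function $A(t)=\int_0^t(t-u)R(t,u)\,du$ solves (9) with $A(0)=0$ and source

$$g(t)=\chi(t)+\int_0^t\Sigma(t,u)(t-u)\chi(u)\,du\le\bar\chi+\kappa\bar\chi A(t).$$

Hence $\sup_{[0,T]}A\le\bar\chi^2+\kappa\bar\chi^2\sup_{[0,T]}A$ for every $T$. It follows that

$$A(t)\le\bar A:=\frac{\bar\chi^2}{1-\kappa\bar\chi^2}.$$

Likewise, $tR(t,0)$ solves (9) with zero initial value and source $R(t,0)+\int_0^t\Sigma(t,u)(t-u)R(u,0)\,du$. By (10), $R(\cdot,0)\le1/m(z_0)$, so this source is bounded. Thus $R(t,0)=O(1/t)$.

The function $\mathcal E$ is nondecreasing, and it is bounded by (12). From $\dot H=d|\dot s|^2$ and Cauchy–Schwarz,

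$$\big(\sqrt{z(t)}-\sqrt{z(u)}\big)^2\le2D(t,u)\le(t-u)[\mathcal E(t)-\mathcal E(u)].$$

For fixed $b$, therefore, $D(u,u')\to0$ and $z(u)-z(t)\to0$ uniformly for $u,u'\in[t-b,t]$. The mass of $R(t,\cdot)$ outside this interval is at most $\bar A/b$. Letting $t\to\infty$ and then $b\to\infty$ in (10)–(12), we find

$$m-\chi w\to0,\qquad z-\sigma^2\chi^2\to0,\qquad \mathcal E-U-\sigma^2\chi\to0.$$

Since $m$ and $w$ are bounded away from zero, the lemma follows. ∎

**Below capacity.** Let $\rho<1$. Choose $a\in(1,5/4)$ with $\Gamma(a)>\sigma^2$, that is, $\sigma<w(a)\sqrt a/m(a)$. Suppose that $z$ reaches $a$ for the first time at $t$. Then (11), (3) and (10) give

$$\sqrt a\le R(t,0)\sqrt{z_0}+\sigma\chi(t)<\frac{\sqrt a}{m(a)}\big[R(t,0)m(z_0)+w(a)\chi(t)\big]\le\sqrt a,$$

a contradiction. Letting $a\downarrow1$ shows that $z(t)\le1$ for all $t$, so $T_*=\infty$. Now (10) gives $\bar\chi\le1/w(1)$, and

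$$\kappa\bar\chi^2\le\frac35\,\frac{\Gamma(1)}{w(1)^2}=\frac{3}{5\,m(1)^2}\le\frac9{10}.$$

Lemma 3 applies. Since $\Gamma$ is strictly increasing on $[0,1]$,

$$z(t)\to z_*,\qquad\mathcal E(t)\to W(z_*),\qquad\text{where }W(z):=U(z)+\sigma\sqrt z.\tag{13}$$

Here $N\to\infty$ has been taken first. Section V removes this restriction.

**Above capacity.** Let $\rho>1$ and $z_0=0$. Suppose that $z(t)\le a:=21/20$ for all $t<T_*$, so that $T_*=\infty$. Put

$$\bar D=\sup D(t,t'),\qquad \gamma=\max\big(0,\,1-\tfrac35\bar D\big).$$

Since $\bar D\le2a<d$, Lemma 1 gives $K\ge\gamma\sigma^2$ on $[0,\bar D]$. By (11), $z(t)\le\sigma^2\chi(t)^2$ and

$$c(t,t')\ge\gamma\sigma^2\chi(t)\chi(t')\ge\gamma\sqrt{z(t)z(t')}.\tag{14}$$

For finite $d$, write $z=d\sin^2\vartheta$. Then (14) implies

$$D\le d\,(1-\cos\vartheta\cos\vartheta'-\gamma\sin\vartheta\sin\vartheta'),$$

and the right side is convex in each angle. For $d=\infty$ the bound is $D\le(z+z')/2-\gamma\sqrt{zz'}$, which is convex in each of $\sqrt z$ and $\sqrt{z'}$. In either case the maximum is at a corner $z,z'\in\{0,a\}$. Thus

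$$\bar D\le\max\Big\{\frac a{1+m(a)},\ (1-\gamma)a\Big\}.$$

The second entry is at most $0.63\,\bar D$, and $m(a)>4/5$. Hence $\bar D\le7/12$ and $\gamma\ge13/20$. Using (14) with $t=t'$,

$$\kappa\bar\chi^2\le\frac{3a}{5\gamma}\le\frac{63}{65}<1.$$

Lemma 3 now gives $\Gamma(z(t))\to\rho\Gamma(1)>\max\Gamma$, which is impossible. So $z(t)>21/20$ at some $t<T_*$. This proves the first assertion of part (ii).

## V. Energy landscape

### A. Ground state at fixed overlap

For $0<z<d$ define

$$e(z)=\frac12\inf_\psi\Big\{\sigma^2\psi(0)+\int_0^z\Big[K(D)\psi'(D)+\frac1{\psi(D)}\Big]dD\Big\},\tag{15}$$

where $\psi$ ranges over positive, continuous, nondecreasing, concave functions on $[0,z]$. Set $e(0)=0$. Constant functions $\psi$ are the RS ansatz, and they give $e(z)\le\sigma\sqrt z$.

At fixed degree a state can also gain energy by overlapping macroscopically with a second pattern. This gain is measured by

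$$V(t)=\tfrac d{d+1}(t/d)^{(d+1)/2}\quad(d<\infty),\qquad V=0\quad(d=\infty).$$

By superadditivity of the power,

$$V(t)+U(z)\le U(z-t)\qquad(0\le t\le z<d),\tag{16}$$

with strict inequality for $t>0$. The next result is proved in Appendix C.

**Proposition 4.** For fixed $0\le z<d$, w.h.p.

$$e(z)-o(1)\le\Phi_N(z)-U(z)\le\max_{0\le t\le z}[V(t)+e(z-t)]+o(1).$$

### B. Completion of the proof

**Trapping below capacity.** Let $0<\rho<1$ and $0<\eta<\min(z_*,1-z_*)$. Since

$$W'(z)=\frac{\sigma-\sqrt{\Gamma(z)}}{2\sqrt z},$$

we have $W(z_*\pm\eta)<W(z_*)$.

Take $z=z_*\pm\eta$ and $t\le z$. For finite $d$,

$$V(t)\le\frac t4\,3^{-(d-1)/2},\qquad \frac\sigma{\sqrt{z_*}}=m(z_*)^{d-1}\ge(2/3)^{(d-1)/2}.$$

As $z\le2z_*$, these give $V(t)\le\sigma t/(2\sqrt z)\le\sigma\sqrt z-\sigma\sqrt{z-t}$. The same inequality is trivial for $d=\infty$. By Proposition 4, w.h.p.

$$\Phi_N(z_*\pm\eta)\le W(z_*\pm\eta)+o(1).\tag{17}$$

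Use (13) to choose $T$ with $|z(T)-z_*|<\eta$ and $\mathcal E(T)>W(z_*\pm\eta)$. Then w.h.p. $s(T)$ lies between the two latitudes, and $H(s(T))$ exceeds the maximum of $H$ on both. Since $H$ never decreases, the flow cannot cross either latitude at any later time. This proves (6).

For $\rho=0$ the same argument uses the single latitude $z=\eta$. There $\Phi_N(\eta)\le U(\eta)+V(\eta)+o(1)$, and $U(\eta)+V(\eta)<U(0)$ by (16).

Finally, $H$ is w.h.p. Lipschitz in $y$ with a bounded constant (Lemma 6). So (13) gives $\Phi_N(z_*)\ge W(z_*)-o(1)$. Together with (17), this completes part (i).

**No barrier above capacity.** Let $\rho>1$. For $0\le D\le z<d$, put $z'=(z-D)/(1-D/d)$. Direct substitution gives

$$\frac{z-D}{w(D)^2}=\Gamma(z')\,\frac{m(z)^2}{w(z)^2}.$$

Using (4) and $\Gamma(z')\le\Gamma(1)=\sigma^2/\rho$, we obtain

$$\frac{z-D}{K(D)}\le\bar\psi^2,\qquad\bar\psi:=\frac{m(z)}{\sqrt\rho\,w(z)}.\tag{18}$$

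This lets us restrict the infimum in (15) to $\psi\le\bar\psi$. To see this, suppose $\psi(z)>\bar\psi$ and let $D_l=\inf\{D:\psi(D)>l\}$. By the layer-cake formula, replacing $\psi$ by $\min(\psi,\bar\psi)$ lowers the expression in braces by

$$\int_{\bar\psi}^{\psi(z)}\Big[K(D_l)-\frac{z-D_l}{l^2}\Big]dl,$$

which is nonnegative by (18).

Now restrict such a $\psi$ to $[0,z-\epsilon]$. Since $K\psi'\ge0$,

$$e(z)-e(z-\epsilon)\ge\frac\epsilon{2\bar\psi}=-\epsilon\sqrt\rho\,U'(z).$$

Summing over fine partitions shows that $e+\sqrt\rho\,U$ is nondecreasing. Combined with (16), this gives $V(t)+e(z-t)\le e(z)$. The two bounds of Proposition 4 therefore coincide, and $\Phi_N(z)\to U(z)+e(z)$ in probability. The same monotonicity then yields (7). The theorem is proved. ∎

## VI. Discussion

For a spherical visible layer, both hidden Lagrangians obey one capacity law. It compares the squared activation of the target's hidden neuron with the summed squared tangential forces of all the others. The limiting equations depend on the disorder only through its covariance, at exponential as well as polynomial load. Large-deviation crosstalk is therefore not a consequence of the softmax alone. Comparing (8) with the threshold of [11] shows that the visible Lagrangian also affects the storage exponent.

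The theorem has several limitations. It concerns a typical pattern and a cue independent of the other patterns. For $d\to\infty$, the allowed cues and the transition both lie at $1-m^2$ of order $1/d$. Above capacity we prove escape and the absence of a barrier in the profile. We do not exclude isolated glassy minima or determine where the flow ends. The dynamics is also noiseless, so (8) does not contradict the positive-temperature boundary of [12].

Two extensions remain open. One is the crossover between $\alpha_1(\lambda)$ and $\alpha_1(2\lambda)$ at temperatures that vanish with $N$. The other is to find which of the convex visible geometries of [15] admit an analogue of (18), the inequality that keeps RSB from raising the capacity.

## Appendix A: Estimates on the crosstalk

Fix a finite $Z$ with $2\le Z<d$, and work on the ball $\mathcal B=\{|y|^2\le Z\}$. On it $m$ is bounded away from zero. Constants may depend on $Z$ and $\rho$, and $N$ is large. For a single non-target pattern $\xi$, write

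$$x=\xi\cdot s(y),\qquad\ell=\sqrt{1-x^2},\qquad G=dF(x).$$

The mean of $G$ does not depend on $y$.

**Covariances.** We have $D=d(1-mm')-y\cdot y'$, and its derivatives of each order are bounded in operator norm on $\mathcal B^2$. Differentiating the definition of $\Psi_N$ gives

$$NP\,\mathbb E[\partial_iG(y)\,\partial_kG(y')]=K_N(D)\Big(\delta_{ik}+\frac{y_iy_k'}{dmm'}\Big)-K_N'(D)\,\partial_iD\,\partial_k'D.\tag{A1}$$

Further differentiation and Lemma 1 show that

$$P\,\mathbb Eg^2\le C/N\tag{A2}$$

whenever $g$ is $G(y)-G(0)$, or a derivative of $G$ of order between one and four along unit vectors.

For a fixed matrix $Q$ and a bounded vector $p$, (A1) also gives

$$\begin{aligned}
P\,\mathbb E[\nabla G(y)^\top Q\nabla G(y')]&=K_N(D)\,\frac{\operatorname{tr}Q}N+O(\|Q\|/N),\\
P\,\mathbb E[p^\top\nabla^2G(y)\,Q\nabla G(y')]&=K_N'(D)\,(p\cdot\nabla_yD)\,\frac{\operatorname{tr}Q}N+O(\|Q\|/N).
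\end{aligned}\tag{A3}$$

For the second line, differentiate (A1) in $y_j$ and contract with $p_iQ_{jk}$. Only the term $-\delta_{jk}$ in $\partial_j\partial_k'D$ produces a trace.

**Quiet patterns.** Call $d<100\log N$ the *low* case, which occurs only for powers, and $d\ge100\log N$ the *high* case. Put $\delta=N^{-2/5}$ and $\tau=N^{-3/2}$. A pattern is *quiet at $y$* if $|x|\le\delta$ in the low case, or if $d\ell^2\ge11\log N$ in the high case. Otherwise it is *loud*. Define

$$a(y)=|\nabla G|+N^{-1/2}\|\nabla^2G\|+N^{-1}\|\nabla^3G\|.$$

**Lemma 5.** Uniformly for $y\in\mathcal B$:

(a) $\|\nabla^jG\|\le Ce^{-d\ell^2/4}$ for $0\le j\le4$. A quiet pattern has $a\le CN^{-6/5}$ and $0\le G\le\tau$.

(b) In the low case, $\log P=O(\log^2N)$ and $P\,\mathbb P(\text{loud at }y)\le N^{-10}$. In the high case, $P\,\mathbb P(\text{loud somewhere in }\mathcal B)\le e^{-N/2}$.

(c) $P\,\mathbb Ea^3=o(1/N)$.

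*Proof.* (a) We have $|\nabla x|\le C\ell/\sqrt d$, and $\|\nabla^jx\|\le C/d$ for $j\ge2$. The chain rule gives

$$\|\nabla^jG\|\le C\sum_{i=1}^jd^{1-i}|F^{(i)}(x)|\,(1+\sqrt d\,\ell)^i.$$

The factor $d^{1-i}|F^{(i)}|$ is at most $|x|^{d+1-i}$ for powers and equals $e^{d(x-1)}$ for softmax. For $0\le i\le4$, both are at most $Ce^{-d\ell^2/2}$. This proves the first bound and settles the high case. A quiet pattern in the low case has $\|\nabla^jG\|\le Cd^2\delta^{d+1-j}\le C\delta^{4-j}$ and $G\le\delta^4$.

(b) In the low case, use the explicit value of $P_c$ and $\mathbb P(|x|>\delta)\le2e^{-N\delta^2/2}$.

In the high case, let $p(t)=\mathbb P(\ell^2\le t)$ and $t=48\log N/d<1/2$. The density of $\ell^2$ is proportional to $u^{(N-3)/2}(1-u)^{-1/2}$, so $p(t/4)\le C2^{-N}p(t)$. On the event $\{x>0,\ t/4<\ell^2\le t\}$ we have $\varphi^2\ge e^{-2d\ell^2}\ge N^{-96}$. Hence

$$C\ge dP\,\mathbb E[\ell^2\varphi^2]\ge cPN^{-96}p(t),$$

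and $Pp(t/4)\le e^{-N/2}$. The function $\sqrt d\,\ell$ is $C$-Lipschitz in $y$. So a pattern with $d\ell^2>12\log N$ at $y=0$ is quiet on all of $\mathcal B$.

(c) Bound operator norms by Hilbert–Schmidt norms and use (A2). This gives $P\,\mathbb Ea^2\le C$. By (a) and (b), $P\,\mathbb Ea^3\le CN^{-6/5}$. ∎

**Lemma 6.** Let $L=\sup_{\mathcal B}\max_{1\le j\le3}\|\nabla^jX\|$. Then $\mathbb P(L>t)\le e^{-cNt}$ for $t\ge C$. The same holds with one pattern removed.

*Proof.* Let $g$ be a derivative of $G$ at $y$, of order $1\le j\le4$, along unit vectors $v_1,\dots,v_j$. We first show that, for a small constant $c_0$,

$$P\,\mathbb E[g^2e^{c_0N|g|}]\le C/N.\tag{A4}$$

In the high case this follows from (A2) and Lemma 5(a,b).

In the low case, let $\zeta$ be the length of the projection of $\xi$ onto the span of $\xi_0,y,v_1,\dots,v_j$. The chain rule gives $|g|\le Cd^2\zeta^{d+1}$. Together with $|g|\le C$, this implies $|g|\le C\zeta^4$. On $\{\zeta\le\delta\}$ the exponential in (A4) is bounded, and (A2) applies. Comparison with a $\chi^2_6$ variable gives $\mathbb Ee^{N\zeta^2/4}\le8$, so $\{\zeta>\delta\}$ contributes at most $CPe^{-N\delta^2/8}$. This proves (A4).

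Since $\mathbb Eg=0$, (A4) gives $\mathbb E\exp(\pm c_0N\sum_\mu g_\mu)\le e^{CN}$. Hence $\|\sum_\mu g_\mu\|_{L^p}\le Cp/N$ for $p\ge N$.

For $j\le3$, the process $\nabla^jX(y)[v_1,\dots,v_j]$, with $|v_i|\le1$, therefore has $L^p$ increments bounded by $Cp/N$ times the distance. Its index set has a $2^{-l}$-net of size $(C2^l)^{4N}$. For $p\ge8N$, chaining gives

$$\|L\|_{L^p}\le\frac{Cp}N\sum_{l\ge0}2^{-l}(C2^l)^{4N/p}\le\frac{C'p}N.$$

Markov's inequality finishes the proof. ∎

## Appendix B: Derivation of the mean-field equations

In the coordinate $y$, Eq. (1) reads $\dot y=-mwy+M\nabla X$, where $M=I-yy^\top/d$. Let $\theta$ be a smooth function of $|y|^2$, equal to $1$ on $[0,3/2]$ and to $0$ on $[2,\infty)$. We study the flow with a cutoff and a probe field,

$$\dot y=\theta\,[-mwy+M\nabla X+\epsilon h(t)p],\tag{B1}$$

where $p$ is a fixed unit vector, $h$ is continuous and $|\epsilon|\le1$. Put $J(t,u)=\partial y(t)/\partial y(u)$ and $R_N=\operatorname{tr}J/N$.

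Fix a time horizon $T$. In this appendix $O(\cdot)$ may contain a factor $Ce^{CL}$, whose moments are bounded by Lemma 6. By Gronwall's inequality, $y$ and $J$ are $O(1)$ and are $O(1)$-Lipschitz in $t,u,\epsilon$. Also $\partial_\epsilon^2y=O(1)$. By Arzelà–Ascoli, we may assume that at $\epsilon=0$ the expectations of $y(t)\cdot y(t')$ and $R_N(t,u)$ converge locally uniformly. Call the limits $c$ and $R$, and let $T_*$ be the first time at which $c(t,t)=5/4$.

**Removing one pattern.** Mark with $\circ$ the system without a given non-target pattern. This system is independent of the removed pattern, and $L\le L^\circ+C$. Put

$$\bar a=a(y^\circ(t))+\int_0^Ta(y^\circ(u))\,du.$$

The removed force $\theta M\nabla G$ has three bounded derivatives. Gronwall's inequality first gives $y-y^\circ=O(\bar a)$. Linearizing then gives

$$y(t)-y^\circ(t)=\Delta(t)+O(\sqrt N\bar a^2),\qquad\Delta(t)=\int_0^tJ^\circ(t,u)\,(\theta M\nabla G)(y^\circ(u))\,du.\tag{B2}$$

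In the same way $J-J^\circ=O(\sqrt N\bar a)$, which tends to zero in probability by Lemma 5. Conditionally on the other patterns, Lemma 5(c) and Minkowski's inequality give

$$NP\,\mathbb E\bar a^3=o(1),\qquad NP\,\mathbb E\bar a^4=o(1),\tag{B3}$$

uniformly.

**Self-averaging.** Let $\mathcal O$ be one of $y(t)\cdot y(t')$, $p\cdot y(t)$ and $X(y(t))$. By (B2), up to $O(\sqrt N\bar a^2)$, the difference $\mathcal O-\mathcal O^\circ$ is a time integral of directional derivatives of $G$. The points and the $O(1)$ directions do not depend on the removed pattern. For the third observable there is also the term $G(y^\circ(t))-G(0)$. By Efron–Stein, (A2) and (B3),

$$\operatorname{Var}\mathcal O\le P\,\mathbb E(\mathcal O-\mathcal O^\circ)^2\to0,$$

uniformly in $p$ and $\epsilon$.

From now on take $T<T_*$. Then w.h.p. the cutoff is inactive on $[0,T]$, both for $\epsilon=0$ and for all sufficiently small $\epsilon$. The complementary event contributes $o(1)$ to every expectation below.

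To treat $R_N$, use

$$p\cdot y^\epsilon(t)-p\cdot y^0(t)=\epsilon\int_0^tp^\top J(t,u)p\;\theta\,h(u)\,du+O(\epsilon^2).\tag{B4}$$

The left side has vanishing variance. Average over an orthonormal basis of vectors $p$, divide by $\epsilon$, and let $N\to\infty$ and then $\epsilon\to0$. This shows that $\int_0^tR_N(t,u)h(u)\,du$ concentrates for every $h$. Since $R_N$ is $O(1)$-Lipschitz, $R_N\to R$ uniformly in probability.

**The crosstalk force.** Let $p'$ be either $p$ or $y(t')$. By symmetry among the patterns,

$$\mathbb E[p'\cdot M\nabla X(y(t))]=P\,\mathbb E[p'\cdot M\nabla G(y(t))].$$

Expand the right side around $y^\circ$, using (B2). The term of order zero has mean zero. The remainder is $O(N\bar a^3)$ per pattern, so it is negligible by (B3). There are three first-order terms. We evaluate them with (A3), noting that $M-I$ has rank one and does not affect normalized traces. Below, $D=D(t,u)$ and $q=1-D/d$.

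1. The variation of $p'$, present only when $p'=y(t')$, gives $\int_0^{t'}R_N(t',u)K_N(D)\,du$.

2. The variation of $\nabla G$ is $\nabla^2G\,\Delta$. Since $M\nabla_yD=q\,y(t)-y(u)$, it gives $-\int_0^tK_N'(D)R_N(t,u)\,[y(u)-q\,y(t)]\cdot p'\,du$.

3. The variation of $M$ is $-(\Delta y^\top+y\Delta^\top)/d$. Its first part contributes $O(1/N)$. Its second part gives $-d^{-1}\,p'\cdot y(t)\int_0^tR_N(t,u)K_N(D)\,du$.

Define $\Sigma$ as in (9), and set

$$\nu(t)=mw+\int_0^t\big[\Sigma(t,u)\,q+d^{-1}R(t,u)K(D)\big]du.\tag{B5}$$

Taking $p'=y(t')$ and $\epsilon=0$, and passing to the limit in the time-integrated equation, we obtain

$$\partial_tc(t,t')=-\nu(t)c(t,t')+\int_0^t\Sigma(t,u)c(u,t')\,du+\int_0^{t'}R(t',u)K(D(t,u))\,du.\tag{B6}$$

**The response.** Now take $p'=p$, divide by $\epsilon$, and average over an orthonormal basis. The average of $|p\cdot y^0|$ is $O(N^{-1/2})$, and the probe changes the coefficients of the equation by $O(\epsilon)$. Let $N\to\infty$ and then $\epsilon\to0$. By (B4), the function $r(t)=\int_0^tR(t,u)h(u)\,du$ solves (9) with source $h$. Since $h$ is arbitrary, $R$ is the Green function of (9). Solving (B6), first at $t'=0$ and then in general, gives (11).

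**The overlap and the energy.** We claim that $m(z(t))$ solves (9) with source $w(z(t))$. For $d=\infty$ this is just (B5), since $m=q=1$. For finite $d$, substitute (B6) into $m\dot m=-d^{-1}\partial_1c(t,t)$ and use

$$c(t,u)/d=q-m(z(t))\,m(z(u)).$$

With (B5), this gives $\dot m=-\nu m+\int\Sigma m+w$. Equation (10) follows.

Finally, expand $\mathbb EX(y(t))=P\,\mathbb E[G(y(t))-G(0)]$ in the same way. Only $P\,\mathbb E[\nabla G\cdot\Delta(t)]$ survives, and by (A3) it converges to $\int_0^tR(t,u)K(D(t,u))\,du$. This gives (12) and proves Proposition 2. ∎

## Appendix C: Derivation of the ground-state bounds

Let $Y$ be the centered Gaussian field on the sphere with the same covariance as $X$. Its increments are rotation invariant in law. On $\mathcal B$ they have variance at most $C|y-y'|^2/N$, so Dudley's bound gives

$$\mathbb E\sup_{|y-y'|\le\eta}|Y(y)-Y(y')|\le C\sqrt\eta.\tag{C1}$$

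Put $e_N(z)=\mathbb E\max_{z(s)=z}Y(s)$. By (C1), these functions are equicontinuous on $[0,Z]$.

**The Gaussian limit.** We use the following form of the zero-temperature Parisi formula [19, 20]. Consider a centered Gaussian field on $S^{n-1}$ with covariance $\Theta(q)/n$, where $\Theta$ is a polynomial with nonnegative coefficients and $\Theta(0)=0$. Its expected maximum converges to

$$\frac12\inf_\phi\Big\{\Theta'(0)\phi(0)+\int_0^1\Big[\Theta''(q)\phi(q)+\frac1{\phi(q)}\Big]dq\Big\},\tag{C2}$$

where $\phi$ is positive, continuous, nonincreasing and concave. By rotation invariance, the linear term of $\Theta$ acts as an external field of strength $\sqrt{\Theta'(0)}$.

On the latitude $z$, the squared increments of $Y$ agree with those of the mixture $\Theta_z$ of Lemma 1, up to a uniform $o(1/N)$. If the squared increments of two centered Gaussian vectors of length $n$ differ by at most $\gamma$, their expected maxima differ by at most $\sqrt{\gamma\log n}$ [23]. Applying this on a net and using (C1), we may replace $Y$ by polynomial truncations of $\Theta_z$.

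The value (C2) converges under these truncations. Indeed, if $\sigma>0$, then $\Theta_z'(0)=zK(z)>0$, so $\phi(0)$ is bounded on near-minimizers. The functional then changes by at most a constant times the discarded part of $\Theta_z'(1)$. If $\sigma=0$, all the values are zero.

The substitution $\phi(q)=\psi(z(1-q))/z$ and one integration by parts turn (C2) into (15). Hence $e_N\to e$ uniformly on $[0,Z]$.

**Comparison for the clipped field.** Let $\hat X$ be obtained from $X$ by clipping each summand $G_\mu(y)-G_\mu(0)$ to $[-\tau,\tau]$. The summands are symmetric in law, so they remain centered.

**Lemma 7.** Fix $A,\epsilon>0$. There is $c>0$ such that, for large $N$, every deterministic set $\mathcal N\subset\mathcal B$ with $|\mathcal N|\le e^{AN}$ and every deterministic function $u$ on it satisfy

$$\mathbb P\Big(\big|\max_{\mathcal N}(\hat X+u)-\mathbb E\max_{\mathcal N}(Y+u)\big|>\epsilon\Big)\le e^{-cN}.$$

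*Proof.* Replace the maximum by $f=(\beta N)^{-1}\log\sum_{\mathcal N}e^{\beta N(\cdot)}$. This costs at most $A/\beta$, and we fix $\beta$ large. Then exchange the clipped summands one at a time for independent copies of $Y/\sqrt P$, expanding $f$ to second order.

The first-order terms vanish. By Lemma 5(a,b), the second-order terms differ by $O(N^{-9})$ in total. For a summand $g$, the third derivative of $f$ is at most $CN^2\langle|g|^3\rangle_t$, where $\langle\cdot\rangle_t$ is the Gibbs average with $tg$ added.

For a clipped summand, $\beta N|g|\le\beta N\tau\to0$, so the Gibbs weights change by bounded factors. By (A2), $\mathbb E\langle|g|^3\rangle_t\le C\tau/(NP)$. A Gaussian summand has variance at most $C\min(\tau^2,1/(NP))$. The same bound follows for it from

$$\langle|g|^3\rangle_t\le\langle|g|^3e^{t\beta Ng}\rangle_0\,\langle e^{-t\beta Ng}\rangle_0$$

and Hölder's inequality. The total remainder is $O(N\tau)\to0$.

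It remains to prove concentration for the clipped field. Adding one summand changes $f$ by at most $\min(\tau,C\langle|g|\rangle_0)$. The Doob martingale of $f$ therefore has increments at most $2\tau$ and total conditional variance at most $C/N$. Freedman's inequality gives the bound. ∎

**Removing the clipping.** By Lemma 6 and (C1), it suffices to bound $X$ on a deterministic $\eta$-net $\mathcal N$ of the latitude $z$, and then to let $\eta\to0$. By Lemma 5(b), w.h.p. every pattern is quiet at $y=0$. Since $G\ge0$, we then have $X\ge\hat X$, and Lemma 7 gives the lower bound of Proposition 4. In the high case $X=\hat X$ on $\mathcal B$ w.h.p., which gives the upper bound as well.

In the low case put $n=\lceil2N^{4/5}\rceil$, so that $n\log(P+1)=o(N)$. We use the restricted isometry property [24]: w.h.p., every family of at most $n+1$ patterns has a Gram matrix within $o(1)$ of the identity in operator norm, uniformly over the families. Since $n\delta^2\ge2$, the set $B$ of patterns that are loud at any given $y$ has fewer than $n$ elements.

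Let $\Pi_B$ project onto the span of the components of these patterns orthogonal to $\xi_0$. Applying the isometry property to $B\cup\{0\}$ gives

$$\sum_{\mu\in B}(\xi_\mu\cdot s)^2\le|\Pi_By|^2/d+o(1).$$

By superadditivity of the power, $\sum_{\mu\in B}G_\mu(y)\le V(|\Pi_By|^2)+o(1)$. Let $\hat X_B$ be the clipped field with the patterns in $B$ replaced by fresh independent ones. As $n\tau\to0$,

$$X(y)\le\hat X_B(y)+V(|\Pi_By|^2)+o(1).$$

For each fixed $B$, condition on its patterns and apply Lemma 7 with $u=V(|\Pi_By|^2)$. There are only $e^{o(N)}$ sets $B$, so a union bound is allowed. It remains to show that, uniformly over deterministic projections $\Pi$ of rank at most $n$,

$$\mathbb E\max_{|y|^2=z}\big[Y(y)+V(|\Pi y|^2)\big]\le\max_{0\le t\le z}[V(t)+e_N(z-t)]+o(1).\tag{C3}$$

Fix $\Pi y=\bar y$, with $|\bar y|^2=t$. The corresponding states lie in the latitude of level $z-t$ around the pole in the direction $m\xi_0+\bar y/\sqrt d$. By rotation invariance, the expected maximum of $Y$ on this slice is at most $e_N(z-t)$. That maximum is sub-Gaussian with variance proxy $C/N$.

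An $\eta$-net of the vectors $\bar y$ has $(C/\eta)^n=e^{o(N)}$ points, so maximizing over it costs $o(1)$. Every point of the original latitude lies within $C\sqrt\eta$ of one of these slices. Equation (C1) and $\eta\to0$ give (C3), which proves Proposition 4. ∎
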